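\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Distributed learning by reciprocal exchange of synthetic data recovers centralized maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models that train on each other's samples can cooperate without sharing parameters or real data. It has been unclear what such a network learns when the models differ in their families or modalities. We show that it can reach the centralized maximum likelihood estimate over mutually compatible local models. This requires reciprocal exchange weights and a slowly vanishing weight on real data. The result holds for mixture-closed model classes on arbitrary overlapping sets of discrete variables, and for arbitrary datasets. For unrestricted models on a junction tree, the number of rounds is linear in the number of variables. For fixed weights, we give a necessary and sufficient condition for the network to learn every distribution that its models can represent. Without reciprocity, the critical share of real data is exactly one half. Finally, we disprove the uniqueness of the Nash equilibrium claimed for exponential families. Finding an equilibrium is PPAD-hard for two models and any fixed share of synthetic data, whereas vanishing real-data weights restore global convergence.
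\end{abstract}

\section{Introduction}

Federated Learning \cite{mcmahan} trains models on data that remain with their owners. Its yardstick is the {\em centralized} estimate, which one would obtain by pooling all data. If the participants run the same model, they can pursue this estimate by averaging parameters. This is impossible if they use different models or observe different modalities.

One line of work exchanges predictions instead. The authors of \cite{afonin} ask whether such model-agnostic protocols can match training on the combined data, and study the question for kernel regression. In \cite{taya}, distillation emulates consensus optimization in a common function space. Other methods pass explicit probability measures, for example Gibbs measures on a common model space \cite{bermudez}, or marginal densities that are averaged geometrically \cite{paritosh}.

A second line studies generative models that are retrained on synthetic data. For unrestricted models the dynamics are linear, and any positive share of real data gives convergence \cite{ferdowsi,hardt}. For parametric models, \cite{bertrand} proves local stability when the synthetic weight is small enough. This is extended to networks in \cite{wei}, in a neighborhood of a fixed point that is assumed to exist. Interacting linear regressions are compared with the pooled estimate in \cite{vu}. In these works all models live on a common data space.

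Our starting point is the game of Schlesinger and Flach \cite{sf}. Each player is a black-box generative model on its own subset of variables. It maximizes the likelihood of its private data, together with the marginal likelihood of the other players' samples. Their analysis covers players with identical variables. They leave convergence open in three cases: different modalities, players without data, and weights that change over time. Behind these lies the question whether the exchange of samples can replace the pooling of data.

We answer this question and treat all three cases. Our results are the following.
\begin{itemize}
\item With reciprocal exchange weights and a vanishing real-data weight, the local models converge globally to the centralized maximum likelihood estimate (Theorem~\ref{T:central}). Datasets, modalities and mixture-closed model classes are arbitrary. For unrestricted models on a junction tree, we prove a rate that is independent of the data and depends only logarithmically on the size of the sample spaces (Theorem~\ref{T:rate}).
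\item We characterize, by linear inequalities, the fixed weight matrices that always learn a representable true distribution (Theorem~\ref{T:criterion}). Reciprocal matrices need only a positive share of real data. General ones need one half, even for unrestricted models, and we determine the exact worst-case error below this threshold (Theorem~\ref{T:half}).
\item Theorem~1 of \cite{sf} asserts that exponential families have a unique equilibrium. We show that this fails for every share of synthetic data, and that finding an equilibrium is PPAD-hard (Theorem~\ref{T:hard}). With a vanishing real-data weight, stochastic gradient ascent does converge (Theorem~\ref{T:sgd}).
\end{itemize}

Two ingredients are classical. Vanishing weights are used in consensus optimization \cite{nedic} and hierarchical minimization \cite{cabot}, and divergences serve as potentials for mixture likelihoods in \cite{csiszar}. The difficulty here is that the players have no common objective to descend, and that each one sees only a marginal of its neighbors.

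Section~\ref{sec:game} defines the game. Section~\ref{sec:data} treats different modalities, and Section~\ref{sec:exp} treats exponential families. Section~\ref{sec:ext} discusses what remains open. The two longest proofs are in the Appendix.

\section{Game-theoretic setting}\label{sec:game}

Let $x$ be a finite collection of finite-valued variables. Node $i=1,\ldots,N$ models a subset $x_i\subset x$ by a distribution $p_i$ from a class $\cP_i$, and holds a data distribution $\pi_i(x_i)$. We write $p_{ij}$ for the marginal of $p_i$ on $x_{ij}=x_i\cap x_j$. Thus $p_{ij}$ and $p_{ji}$ are two opinions about the same variables, and $p_{ii}=p_i$. The expression $\ip{\mu}{f}$ denotes the sum of $\mu f$ over the support of $\mu$.

Given the current models $p$, node $i$ rates a candidate $p_i'$ by
\begin{equation}\label{eq:utility}
L_i(p_i';p)=a_i\ip{\pi_i}{\log p_i'}+\sum_j b_{ij}\ip{p_{ji}}{\log p'_{ij}},
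\end{equation}
where $a_i,b_{ij}\ge0$. For $b_{ii}=0$ this is the game of \cite{sf}, with $a_i=\alpha_{ii}$ and $b_{ij}=\alpha_{ij}$. Nash equilibria always refer to this game. Rescaling all weights of one node does not affect its best responses. A node without data has $a_i=0$. A {\em run} is a sequence of simultaneous updates
\begin{equation}\label{eq:run}
p_i^{t+1}\in\operatorname*{arg\,max}_{p_i'\in\cP_i}L_i(p_i';p^t).
\end{equation}
A weight $b_{ii}>0$ damps the update by replaying the node's own samples. Every Nash equilibrium remains a fixed point.

Until Section~\ref{sec:exp}, each $\cP_i$ is {\em mixture-closed}: it is compact and convex, and it contains a strictly positive distribution. One example is the {\em unrestricted} class of all distributions. Another is a latent variable model with a fixed positive decoder and a free prior. A third is the closure of the set of all ensembles of a given architecture.

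The maximum in \eqref{eq:run} is finite, so the maximizer is positive on every observation that has positive weight. Since $L_i$ is concave, \eqref{eq:run} is then equivalent to
\begin{equation}\label{eq:foc}
a_i\Bigl\langle\pi_i,\frac{q_i}{p_i^{t+1}}-1\Bigr\rangle
+\sum_j b_{ij}\Bigl\langle p^t_{ji},\frac{q_{ij}}{p^{t+1}_{ij}}-1\Bigr\rangle\le0
\end{equation}
for all $q_i\in\cP_i$.

We call a tuple $q\in\prod_i\cP_i$ {\em compatible} if $q_{ij}=q_{ji}$ whenever $b_{ij}>0$, and denote the set of such tuples by $\cC$. For a symmetric matrix $c\ge0$ that vanishes wherever $b$ does, define
\begin{align*}
\psi(u)&=u-1-\log u\ge0,\qquad r^t_{ij}=p^t_{ji}/p^{t+1}_{ij},\\
W(q,p)&=\sum_{i,j}c_{ij}\KL(q_{ij}\|p_{ij}),\\
D^t(q)&=\sum_{i,j}c_{ij}\ip{q_{ij}}{\psi(r^t_{ij})}.
\end{align*}
The following identity explains the role of reciprocity.

\begin{lemma}\label{L}
Let $q\in\cC$, and let each $p_i^0$ be positive on the support of $q_i$. Along any run, $W(q,p^t)$ is finite and
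\begin{multline*}
\sum_{i,j}c_{ij}\Bigl\langle p^t_{ji},\frac{q_{ij}}{p^{t+1}_{ij}}-1\Bigr\rangle\\
=W(q,p^{t+1})-W(q,p^t)+D^t(q).
\end{multline*}
\end{lemma}

\begin{proof}
If $c_{ij}>0$, then $b_{ij}$ and $b_{ji}$ are positive. By induction, $p^t_{ij}$ and $p^t_{ji}$ stay positive on the support of $q_{ij}$. The bracket on the left therefore equals
\begin{multline*}
\ip{q_{ij}}{r^t_{ij}-1}=\ip{q_{ij}}{\psi(r^t_{ij})}\\
+\KL(q_{ij}\|p^{t+1}_{ij})-\KL(q_{ji}\|p^t_{ji}).
\end{multline*}
Sum over $i,j$ and use $c_{ij}=c_{ji}$ in the last term.
\end{proof}

\section{Heterogeneous data collections}\label{sec:data}

\subsection{Reciprocal weights}

Let $w_i\ge0$ be the share of all real examples held by node $i$, so $\sum_iw_i=1$. The pooled log-likelihood is
\[
F(p)=\sum_iw_i\ip{\pi_i}{\log p_i}\le0 .
\]
Let $F^*$ be its maximum on $\cC$, and let $\cC^*$ be the set of maximizers. We call these the {\em centralized estimates}. The datasets need not agree on shared variables, and the local classes need not contain them.

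Suppose that the communication graph contains a {\em junction tree}, i.e.\ a spanning tree in which the nodes holding any given variable are connected. Root it at a node $j$, and let $k^-$ be the parent of $k$. Local models can then be glued into the joint distribution
\begin{equation}\label{eq:glue}
P(x)=p_j(x_j)\prod_{k\ne j}p_k(x_k\mid x_{kk^-}).
\end{equation}
If $p$ is compatible, then $P$ has the marginals $p_i$ (cf.\ \cite{vorobev}). So $\cC^*$ consists exactly of the marginals of the joint maximum likelihood estimates from all incomplete records, taken over the joint distributions that every local class admits. A junction tree can always be arranged by adding one data-free node that models all variables.

\begin{algorithm}
\caption{\label{alg}Reciprocal exchange of synthetic data.}
Fix $c_{ij}=c_{ji}\ge0$ with $c_{ii}>0$ and $\sum_{i,j}c_{ij}=1$\;
Choose strictly positive models $p_i^0\in\cP_i$\;
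\For{$t=0,1,\ldots$}{
every node sends samples of the shared variables to its neighbors\;
every node retrains by \eqref{eq:run} with $a_i=\varepsilon_tw_i$ and $b_{ij}=c_{ij}$\;
}
\end{algorithm}

\begin{theorem}\label{T:central}
Assume that $\cC$ contains a strictly positive tuple. Let $\varepsilon_t>0$ be nonincreasing, with $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$. Then, for arbitrary datasets, every run of Algorithm~\ref{alg} satisfies
\[
\operatorname{dist}(p^t,\cC^*)\to0 .
\]
The same holds for inexact training, where $p_i^{t+1}\in\cP_i$ is strictly positive and satisfies \eqref{eq:foc} with right-hand side $\delta_t=o(\varepsilon_t)$.
\end{theorem}

\begin{proof}
All iterates are strictly positive, by damping or by assumption, so the identity of Lemma~\ref{L} holds. Sum \eqref{eq:foc} over $i$ and apply $u-1\ge\log u$ to the real-data terms. For $q\in\cC$ with $F(q)>-\infty$, this gives
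\begin{multline}\label{eq:master}
W(q,p^{t+1})+D^t(q)\le W(q,p^t)\\
+\varepsilon_t\bigl(F(p^{t+1})-F(q)\bigr)+N\delta_t .
\end{multline}

First take a strictly positive $q^\circ\in\cC$, and put $W_t=W(q^\circ,p^t)$. Since $F\le0$, we have $D^t(q^\circ)\le W_t-W_{t+1}+O(\varepsilon_t)$. The partial sums of $\varepsilon_t(W_t-W_{t+1})$ are at most $\varepsilon_0W_0$, because $\varepsilon_t$ is nonincreasing and $W_t\ge0$. Hence
\begin{equation}\label{eq:summable}
\sum_t\varepsilon_tD^t(q^\circ)<\infty .
\end{equation}

Next put $V_t=\min_{q\in\cC^*}W(q,p^t)$ and fix $\beta>0$. We claim that there is $\gamma>0$ such that
\[
D^t(q^\circ)\le\gamma,\ \ F(p^{t+1})\ge F^*-\gamma\quad\Longrightarrow\quad V_{t+1}\le\beta .
\]
Otherwise there is a sequence of times with $V_{t+1}>\beta$, $D^t(q^\circ)\to0$ and $\liminf F(p^{t+1})\ge F^*$. By compactness we may assume $p^{t+1}\to\bar q$ along it. Since $q^\circ>0$, we have $r^t_{ij}\to1$ whenever $c_{ij}>0$, which includes $i=j$. Thus $p^{t+1}_{ij}-p^t_{ji}\to0$ and $p^{t+1}_j-p^t_j\to0$, so $\bar q\in\cC$. Upper semicontinuity of $F$ gives $\bar q\in\cC^*$. But then $V_{t+1}\le W(\bar q,p^{t+1})\to0$, a contradiction.

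Apply \eqref{eq:master} to the tuple that attains $V_t$. Once $N\delta_t\le\gamma\varepsilon_t/2$, the claim yields
\[
V_{t+1}\le\max\{\beta,\,V_t-\gamma\varepsilon_t/2\}+\zeta_t .
\]
Here $\zeta_t=(|F^*|+\gamma)\varepsilon_t$ if $D^t(q^\circ)>\gamma$, and $\zeta_t=0$ otherwise. By \eqref{eq:summable}, $\sum_t\zeta_t<\infty$. Iterating from a large time $s$, we obtain
\[
V_T\le\max\Bigl\{\beta,\,V_s-\frac\gamma2\sum_{t=s}^{T-1}\varepsilon_t\Bigr\}+\sum_{t\ge s}\zeta_t .
\]
Let $T\to\infty$, then $s\to\infty$, then $\beta\to0$. This shows $V_t\to0$. Since all $c_{ii}>0$, Pinsker's inequality completes the proof.
\end{proof}

The inexact version covers finite synthetic samples when the classes are bounded away from zero. With $m_t$ fresh samples per link, Hoeffding's inequality and the Borel--Cantelli lemma give $\delta_t=O(\sqrt{\log t/m_t})$ almost surely. It is therefore enough that $m_t\varepsilon_t^2/\log t\to\infty$.

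Symmetry of $c$ is necessary between any two nodes $i,j$ that hold data. Let these two model one bit, unseen by the others, with means $m_i,m_j$ and data frequencies $\mu_i\ne\mu_j$. For unrestricted models, the bounded quantity $c_{ji}(c_{ij}+c_{ii})m_i^t+c_{ij}(c_{ji}+c_{jj})m_j^t$ changes in round $t$ by
\[
\varepsilon_t\bigl[c_{ji}w_i(\mu_i-m_i^{t+1})+c_{ij}w_j(\mu_j-m_j^{t+1})\bigr].
\]
The bracket must vanish at a limit. At the pooled frequency this forces $c_{ij}=c_{ji}$.

Sample spaces are exponentially large in the number of variables, so a compactness argument says little about running time. The next result gives a bound. For $q^*\in\cC^*$, let
\[
E(p)=\sum_iw_i\ip{\pi_i}{\psi(p_i/q_i^*)}+\sum_{i,j}c_{ij}\|p_{ij}-p_{ji}\|_1 .
\]
The first term is the average relative discrepancy from the centralized estimate on the training examples. The second measures disagreement on shared variables. Let $d\ge1$ bound the logarithm of the number of values of each $x_i$.

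\begin{theorem}\label{T:rate}
Let the models be unrestricted, and let the graph of $c$ contain a junction tree. Run Algorithm~\ref{alg} from the uniform distributions with a constant $\varepsilon\in(0,1]$. Then
\[
\frac1T\sum_{t=1}^TE(p^t)\le\frac{d}{\varepsilon T}+C\sqrt{\varepsilon+\frac1T},
\]
where $C$ depends only on the matrix $c$. For $T\ge d$ and $\varepsilon=(d/T)^{2/3}$, the bound is $O((d/T)^{1/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}.

\subsection{Arbitrary weights}

We now fix the weights and drop reciprocity. We call the data {\em realizable} if the $\pi_i$ are the marginals of one joint distribution and $\pi_i\in\cP_i$ for all $i$. The truth $p=\pi$ is then a Nash equilibrium, and the question is whether the network finds it. We measure the error by
\[
h_i=1-\Bigl(\sum_{x_i}\sqrt{\pi_i(x_i)p_i(x_i)}\Bigr)^2\in[0,1].
\]
If $p_i$ is a mixture of the truth and of impossible examples, then $h_i$ is the weight of the latter.

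\begin{theorem}\label{T:criterion}
Let the graph of $b$ be strongly connected, and let $a\ne0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are numbers $v_1,\ldots,v_N>0$ with
\begin{equation}\label{eq:flow}
\sum_k(v_kb_{ki}-v_ib_{ik})_+\le v_ia_i\quad\text{for all }i.
\end{equation}
\item[(ii)] For all modalities, mixture-closed classes and realizable data, every run from strictly positive models satisfies $p_i^t\to\pi_i$ at all nodes with $a_i>0$.
\end{enumerate}
If (i) holds and all $a_i>0$, the truth is the only Nash equilibrium. If (i) fails, some instance with strictly positive realizable data has an equilibrium at which every node is wrong.
\end{theorem}

If we read $v_kb_{ki}$ as the flow of samples from $i$ to $k$, condition \eqref{eq:flow} says that each node's real data must cover its unreciprocated exports.

\begin{proof}
Assume (i). Jensen's inequality for $u\mapsto u^{-2}$, applied to $u=\sqrt{p_i/\pi_i}$, gives
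\begin{equation}\label{eq:h1}
\ip{\pi_i}{\pi_i/p_i-1}\ge\frac{h_i}{1-h_i}\ge h_i+h_i^2 .
\end{equation}
Two applications of the Cauchy--Schwarz inequality give, for any $p_i'$ whose marginal is positive on the support of $p_{ji}$,
\begin{equation}\label{eq:h2}
\ip{p_{ji}}{\pi_{ij}/p'_{ij}}\ge\Bigl(\sum\sqrt{p_{ji}\pi_{ji}}\Bigr)^2\ge1-h_j .
\end{equation}
Split $v_ib_{ij}=c_{ij}+e_{ij}$, where $c_{ij}=\min(v_ib_{ij},v_jb_{ji})$. Then $c$ is symmetric, and \eqref{eq:flow} reads $\sum_ie_{ij}\le v_ja_j$.

Take $q=\pi$ in \eqref{eq:foc}, multiply by $v_i$ and sum. We use Lemma~\ref{L} for the terms with $c_{ij}$, and \eqref{eq:h2} for those with $e_{ij}$. Writing $V_t=W(\pi,p^t)+\sum_iv_ia_ih_i^t$, we get
\[
V_{t+1}+\sum_iv_ia_i(h_i^{t+1})^2\le V_t .
\]
Hence $\sum_{t\ge1}\sum_iv_ia_i(h_i^t)^2\le V_0$, which proves (ii). If all $a_i>0$, any equilibrium is positive on the support of $\pi$. The same bound applies to the constant run at this equilibrium and gives $h=0$.

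Now suppose that (i) fails, so $N\ge2$. Fix $A>\max_ia_i$ and put
\[
T(v)_i=(A-a_i)v_i+\sum_k(v_kb_{ki}-v_ib_{ik})_+ .
\]
Brouwer's theorem for $v\mapsto T(v)/\|T(v)\|_1$ on the simplex gives $v$ with $T(v)=(A+\lambda)v$. If $v_i=0$, then $v_k=0$ whenever $b_{ki}>0$. Strong connectivity therefore forces $v>0$. Since (i) fails, $\lambda>0$.

For $k\ne i$, choose $\varphi_{ik}\in(0,1)$ close to the indicator of $v_kb_{ki}>v_ib_{ik}$, and define
\[
M_{ik}=b_{ik}\varphi_{ki},\qquad M_{ii}=-a_i-\sum_{k\ne i}b_{ik}\varphi_{ik}.
\]
Then $v^\top M$ is close to $\lambda v^\top$, hence positive. The matrix $M$ is irreducible with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, $Mz=\mu z$ for some $z>0$. From $v^\top Mz>0$ we get $\mu>0$.

Give each pair of nodes a shared bit $y_{ik}=y_{ki}$, and give each node a private bit $y_i$. Under the truth, the bits are independent and equal one with a small probability $\eta>0$. Under $\nu_i$, let $y_i=1$, and let the $y_{ik}$ be independent with means $\varphi_{ik}$. The class $\cP_i$ consists of the mixtures
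\[
p_i=(1-u_i)\pi_i+u_i\nu_i,\qquad 0\le u_i\le\tfrac12 .
\]
Put $m_{ik}=\eta+(\varphi_{ik}-\eta)u_i$. The derivative of the undamped utility with respect to $u_i$ is
\begin{multline*}
G_i(u)=a_i\Bigl\langle\pi_i,\frac{\nu_i-\pi_i}{p_i}\Bigr\rangle\\
+\sum_{k\ne i}b_{ik}(\varphi_{ik}-\eta)\frac{m_{ki}-m_{ik}}{m_{ik}(1-m_{ik})}.
\end{multline*}
Letting first $\eta\to0$ and then $s\to0$, we find $G_i(sz)\to(Mz)_i/z_i=\mu$. So we can fix $s>0$ and $0<\eta<\min\varphi_{ik}$ with $sz_i<\frac12$ and $G_i(sz)>0$ for all $i$.

The function $G_i$ is nondecreasing in $u_k$ for $k\ne i$. The damping term has a nonnegative derivative at $sz_i$ if the previous value of $u_i$ was at least $sz_i$. By concavity, the box $\prod_i[sz_i,\frac12]$ is therefore invariant under \eqref{eq:run}, and (ii) fails. The utilities are strictly concave, so best responses are continuous. Brouwer's theorem gives a Nash equilibrium in the box.
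\end{proof}

Condition \eqref{eq:flow} holds for all $a$ if $b$ is reciprocal after rescaling, i.e.\ if $v_ib_{ij}=v_jb_{ji}$. Passing to a limit of normalized solutions $v$ shows that no other $b$ satisfies it for arbitrarily small $a$. The condition also holds if every node uses at least one half real data, $a_i\ge\sum_{k\ne i}b_{ik}$. To see this, take the positive solution of $\sum_kv_kb_{ki}=v_i\sum_kb_{ik}$. On a directed cycle of at least three nodes with equal weights, it fails below one half.

One might suspect that the failure comes from restricted models. The next theorem shows that different modalities alone can cause it.

\begin{theorem}\label{T:half}
Let $\alpha\in(0,1)$. Consider all networks with realizable data in which every node gives real data a share of at least $\alpha$. The supremum of $\max_ih_i$ over their Nash equilibria is
\[
\frac{(1-2\alpha)_+}{1-\alpha}.
\]
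The supremum is the same if all models are unrestricted.
\end{theorem}

\begin{proof}
Normalize each node's weights to sum to one, and consider a node with the largest error $h$. By \eqref{eq:foc}, \eqref{eq:h1} and \eqref{eq:h2}, we have $\alpha h/(1-h)\le(1-\alpha)h$. This proves the upper bound.

For the lower bound let $\alpha<\frac12$. Take a large odd $K$ and put
\[
\gamma=\frac2K,\quad\lambda=\frac{\alpha}{(1-\alpha)(1-\gamma)}<1,\quad h=\frac{1-\lambda}{1-\gamma\lambda}.
\]
Arrange three groups of $K$ nodes in a cycle. Each group has a {\em tournament}, consisting of one bit per pair of members that says which of the two wins. The {\em record} of a member consists of its $K-1$ games. A node models the whole tournament of the preceding group and its own record. It gives weight $(1-\alpha)/K$ to each member of the preceding group. With that member it shares exactly the member's record.

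Call a record balanced if half of its games are won, and extreme if all or none are. Let $\rho_0$ and $\xi$ be uniform on the balanced and on the extreme records. Let $\rho$ be uniform on the tournaments in which all records are balanced. Let $\omega$ be uniform on those with two extreme and $K-2$ balanced records. Both sets are nonempty because $K$ and $K-2$ are odd. By symmetry, a record has the law $\rho_0$ under $\rho$, and the law $(1-\gamma)\rho_0+\gamma\xi$ under $\omega$.

Under the truth, the three tournaments are independent with law $\rho$, so $\pi_i=\rho\otimes\rho_0$. Consider the models
\[
p_i=(1-h)\,\rho\otimes\rho_0+h\,\omega\otimes\xi ,
\]
which have error $h$. For a sender $j$ and a receiver $i$,
\[
p_{ji}=(1-h)\rho_0+h\xi,\qquad p_{ij}=(1-\gamma h)\rho_0+\gamma h\xi .
\]
The ratio $p_{ji}/p_{ij}$ is $\lambda$ on balanced records and $1/\gamma$ on extreme ones. Other records contribute nothing to \eqref{eq:foc}. By linearity, it suffices to check \eqref{eq:foc} for point masses $q_i$, where it reads
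\[
\alpha\frac{\pi_i}{p_i}+\frac{1-\alpha}{K}\sum_j\frac{p_{ji}}{p_{ij}}\le1 .
\]
On the support of $\pi_i$, the left side equals $\alpha/(1-h)+(1-\alpha)\lambda=1$. Elsewhere its first term is absent. No tournament has more than two extreme records, so the left side is at most $(1-\alpha)(1+(1-\gamma)\lambda)=1$. Hence $p$ is a Nash equilibrium. Finally, $h\to(1-2\alpha)/(1-\alpha)$ as $K\to\infty$.
\end{proof}

In this example the neighbors report errors that can hardly occur together. The receiver needs separate probability mass to explain each of them, and so it passes on as much error as it received, despite its real data.

\section{Heterogeneous exponential families}\label{sec:exp}

Now let all nodes model the same variables by exponential families $p_{\theta_i}(x)\propto\exp(\theta_i^\top\phi_i(x))$. These classes need not be mixture-closed. Theorem~1 of \cite{sf} claims a unique Nash equilibrium in this case. Its proof applies Rosen's theorem \cite{rosen} to a dual game. That theorem needs a constraint set common to all players, whereas each dual player is bound only by its own moment constraints. The claim itself turns out to be false.

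\begin{theorem}\label{T:hard}
Fix a rational $\beta\in(0,1)$. Consider two exponential families with the same strictly positive dataset, and with weights $a_1=a_2=1-\beta$ and $b_{12}=b_{21}=\beta$. There is such a game on eight points with more than one Nash equilibrium. Moreover, for explicitly listed data and statistics, it is PPAD-hard to find parameters at which both players' gradients are below a given inverse polynomial tolerance.
\end{theorem}

The proof in Appendix~\ref{app:hard} uses two logistic regressions. Hardness is known for fixed points of performative prediction, where the response of the data to the model is part of the input \cite{anagnostides}. Here the response is fixed: each model simply emits its own samples.

The schedule of Section~\ref{sec:data} removes this obstacle. Take minimal parametrizations, a symmetric matrix $c$ with a connected graph, and the weights $a_i=\varepsilon_tw_i$, $b_{ij}=c_{ij}$. The players' gradients are
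\[
\nabla_i=\varepsilon_tw_i\ip{\pi_i-p_i}{\phi_i}+\sum_jc_{ij}\ip{p_j-p_i}{\phi_i}.
\]
Let $\theta^{t+1}=\theta^t+\eta_tg^t$, where $g^t$ is uniformly bounded and has conditional mean $\nabla=(\nabla_i)_i$. This includes one mini-batch step at a uniformly chosen node.

\begin{theorem}\label{T:sgd}
Assume that some node with $w_i>0$ has a maximum likelihood estimate on its own data. Then the pooled data $\sum_iw_i\pi_i$ have a unique maximum likelihood estimate $q^*$ in the intersection of the families. If $\varepsilon_t,\eta_t>0$ satisfy $\varepsilon_t\to0$, $\sum_t\eta_t\varepsilon_t=\infty$ and $\sum_t\eta_t^2<\infty$, then all local models converge to $q^*$ almost surely, from any initialization.
\end{theorem}

\begin{proof}
Let $S_i$ be the span of the constants and the components of $\phi_i$. The intersection is the exponential family of distributions with $\log q\in\bigcap_iS_i$. Let node $1$ be the node in the assumption. Its log-likelihood is strictly concave and attains its maximum, so its superlevel sets are compact. Since $F(p)\le w_1\ip{\pi_1}{\log p_1}$, the estimate $q^*$ exists. It is unique by strict concavity. Let $\theta_i^*$ be its parameter in family $i$, and let $F^*$ be its pooled log-likelihood.

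The functions $(\theta_i-\theta_i^*)^\top\phi_i$ and $\log(p_i/q^*)$ differ by a constant. Moreover,
\begin{multline*}
\ip{p_j-p_i}{\log(p_i/q^*)}\\
=\KL(p_j\|q^*)-\KL(p_i\|q^*)-\KL(p_j\|p_i).
\end{multline*}
Put $J(p)=\sum_{i,j}c_{ij}\KL(p_j\|p_i)$. Summing and dropping the terms $-\varepsilon_tw_i\KL(p_i\|q^*)$, we obtain
\begin{equation}\label{eq:drift}
(\theta-\theta^*)^\top\nabla\le\varepsilon_t(F(p)-F^*)-J(p).
\end{equation}

For each $\delta>0$ there is $\gamma>0$ such that $\|\theta-\theta^*\|\ge\delta$ implies $J\ge\gamma$ or $F\le F^*-\gamma$. Otherwise, take a sequence outside this ball with $J\to0$ and $\liminf F\ge F^*$. Along it $\theta_1$ is bounded, so on a subsequence $p_1$ tends to a strictly positive $q$. By connectivity all $p_i$ tend to $q$. Then $q$ lies in the intersection and is optimal there. So $q=q^*$ and $\theta\to\theta^*$, a contradiction.

Since $F\le0$ and $\varepsilon_t\to0$, the right side of \eqref{eq:drift} is at most $-\gamma\varepsilon_t$ outside the ball, for all large $t$. The function $U(\theta)=(\|\theta-\theta^*\|-\delta)_+^2$ has a Lipschitz gradient. Hence
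\begin{gather*}
\mathbb E[U(\theta^{t+1})\mid\text{past}]\le U(\theta^t)-Z_t+O(\eta_t^2),\\
Z_t=2\gamma\eta_t\varepsilon_t\bigl(1-\delta/\|\theta^t-\theta^*\|\bigr)_+ .
\end{gather*}
The Robbins--Siegmund theorem \cite{robbins} states that such an inequality, with nonnegative $U$ and $Z_t$ and summable errors, implies almost surely that $U(\theta^t)$ converges and $\sum_tZ_t<\infty$. A positive limit would contradict $\sum_t\eta_t\varepsilon_t=\infty$. As $\delta$ is arbitrary, $\theta^t\to\theta^*$.
\end{proof}

The intersection reflects the information that is available. Node $i$ accesses its data only through $\ip{\pi_i}{\phi_i}$. If all $w_i>0$, these numbers determine the pooled mean of a function, for arbitrary datasets, exactly when the function lies in $\bigcap_iS_i$. The limit $q^*$ reproduces all such means.

\section{Limitations and extensions}\label{sec:ext}

Our positive results cover mixture-closed classes on arbitrary modalities and exponential families on a common modality, always on finite sample spaces. A single deep network belongs to neither group in general. We also make no claim of formal privacy, since an unrestricted model may memorize its data.

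The centralized estimate obeys the constraints of all local classes on the shared variables. This helps if the constraints are correct. If one class is too small, a vanishing real-data weight imposes its bias on the neighbors. Fine-tuning with small real-data weights, as suggested in \cite{sf}, should be used with this in mind. Without a junction tree, the limit is optimal among compatible tuples, which need not come from one joint distribution.

The constant in Theorem~\ref{T:rate} grows quickly with the size of the network, and we do not know whether the exponent $1/3$ is optimal. Theorem~\ref{T:criterion} is exact over all mixture-closed classes. For unrestricted models, Theorem~\ref{T:half} gives the exact threshold, but a criterion for each individual weight matrix remains open.

\section{Conclusion}

The exchange of synthetic data can replace the pooling of real data, even between models that observe different variables. The weights decide whether it does. With fixed weights, exponential families lead to an intractable equilibrium problem, and one-way exchange can sustain errors among unrestricted models with exact data. With reciprocal weights and a slowly vanishing weight on real data, local likelihood maximization converges to the centralized estimate.

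\appendix

\subsection{Rate of convergence}\label{app:rate}

We prove Theorem~\ref{T:rate}. Inequality \eqref{eq:master} controls disagreement only where a fixed compatible tuple has mass. The main task is to control it under the moving models themselves.

Let $e=(i,j)$ range over the pairs with $c_e>0$, loops included. Write $\bar e=(j,i)$ and $c_0=\min_ec_e$. Constants $C$ depend only on $c$ and may change from line to line. Put
\[
\ell^t(x)=\sum_ec_e\log p_e^t(x_e),\quad
\tau_t=\sum_ec_e\|p^t_{\bar e}-p_e^{t+1}\|_1 .
\]
We have $\tau_t\le2$. Comparing both $p_e^t$ and $p_{\bar e}^t$ with $p_e^{t+1}$ gives $\|p_e^t-p_{\bar e}^t\|_1\le\tau_t/c_0$.

For point masses, \eqref{eq:foc} implies $\sum_jc_{ij}(r^t_{ij}-1)\le\varepsilon w_i$ everywhere. Hence $r_e^t\le\kappa:=2/c_0$. Summing over $i$ and using symmetry, we also get the pointwise inequality
\begin{equation}\label{eq:point}
\ell^{t+1}\ge\ell^t+\sum_ec_e\psi(r_e^t)-\varepsilon .
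\end{equation}

\emph{Step 1: two ways of gluing.} For each $t$ there is a nonnegative measure $R$ on all variables, of total mass $|R|$, with
\begin{equation}\label{eq:R}
R_i\le p_i^t\ \text{ for all }i,\qquad 1-|R|\le C\tau_t .
\end{equation}
Indeed, let $P$ be glued from $p^t$ by \eqref{eq:glue}. Then
\[
\|P_k-p_k^t\|_1\le\|P_{k^-}-p_{k^-}^t\|_1+\|p^t_{k^-k}-p^t_{kk^-}\|_1,
\]
so $\|P_i-p_i^t\|_1\le N\tau_t/c_0$. Take $R=P\prod_i\min(1,p_i^t/P_i)$. This satisfies $R_i\le p_i^t$ and loses a mass of at most $\sum_i\|P_i-p_i^t\|_1$.

For each $t$ and $j$ there is also a distribution $Q$ with
\begin{equation}\label{eq:Q}
Q_j=p_j^t,\qquad Q_i\le\kappa^Np_i^{t+N}\ \text{ for all }i .
\end{equation}
To construct it, root \eqref{eq:glue} at $j$ and use $p_k^{t+n}$ for a node $k$ at depth $n$. The bound $r_e\le\kappa$ on the tree edges gives $Q_k\le\kappa^np_k^{t+n}$ by induction. The same bound on the loops gives $p_k^{t+n}\le\kappa^{N-n}p_k^{t+N}$.

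\emph{Step 2: a bounded potential.} Define
\[
\Psi_t=\min\Bigl\{\sum_ec_e\|u_e\|_1:\ \sum_ec_e\log u_e\ge\ell^t\Bigr\},
\]
where the $u_e$ are positive functions of $x_e$ and the constraint is pointwise. The choice $u_e=p_e^t$ shows $0\le\Psi_t\le1$. The minimum is attained, since on a sublevel set the constraint keeps all $u_e$ away from zero.

Let $s=t+N$, and let $u$ attain $\Psi_s$. By \eqref{eq:point}, the functions $u_e\exp(N\varepsilon-\psi(r_e^t))$ are feasible at time $t$. Using $\Psi_t\le1$, we conclude that
\begin{equation}\label{eq:A}
\begin{split}
A_t&:=\sum_ec_e\ip{u_e}{1-\exp(-\psi(r_e^t))}\\
&\le\Psi_{t+N}-\Psi_t+N\varepsilon .
\end{split}
\end{equation}

\emph{Step 3: the minimizer covers the models.} Put $y_e=u_e/p_e^s$, so that $\sum_ec_e\log y_e\ge0$ everywhere. With $R$ from \eqref{eq:R} at time $s$,
\begin{multline*}
\sum_ec_e\bigl[\ip{R_e}{\psi(y_e)}+\ip{p_e^s-R_e}{y_e}\bigr]\\
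=\Psi_s-|R|-\Bigl\langle R,\sum_ec_e\log y_e\Bigr\rangle\le C\tau_s .
\end{multline*}
For $y\ge L>1$, both $y$ and $\psi(y)$ are at least $\psi(L)$. Hence $\sum_ep_e^s(y_e\ge L)\le C\tau_s/\psi(L)$.

Let $H$ be the event that $y_e\ge L$ for some $e$. We fix $L$, depending only on $c$, so large that $Q(H)\le\tau_s/4$ for every $Q$ in \eqref{eq:Q}. Outside $H$, the constraint forces $y_e\ge L^{-1/c_0}$ for all $e$.

Now fix $e=(i,j)$ and take $Q$ rooted at $j$. Then $p^t_{\bar e}=Q_e\le\kappa^Np_e^s$. With $\Lambda=\kappa^NL^{1/c_0}$, we have $p^t_{\bar e}\le\Lambda u_e$ outside $H$. Therefore
\begin{equation}\label{eq:cover}
p^t_{\bar e}\bigl(\{p^t_{\bar e}>\Lambda u_e\}\bigr)\le\tau_s/4 .
\end{equation}

\emph{Step 4: the disagreement is small.} For $r\ge1$ we have $\psi(r)\ge\frac12(1-1/r)^2$, as a comparison of derivatives shows. Thus $(1-1/r)_+^2\le4(1-\exp(-\psi(r)))$ for all $r>0$. Moreover,
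\[
\tau_t=2\sum_ec_e\ip{p^t_{\bar e}}{(1-1/r_e^t)_+}.
\]
Remove the sets in \eqref{eq:cover}, and apply the Cauchy--Schwarz inequality to the rest. This gives $\tau_t\le\tau_{t+N}/2+4\sqrt{\Lambda A_t}$. Let $\bar\tau$ be the mean of $\tau_1,\ldots,\tau_T$. Averaging and telescoping \eqref{eq:A}, we obtain
\[
\bar\tau\le\frac{\bar\tau}2+\frac NT+4\sqrt{\Lambda N(\varepsilon+1/T)} .
\]
Hence $\bar\tau\le C\sqrt{\varepsilon+1/T}$.

\emph{Step 5: comparison with $q^*$.} Let $f_i=w_i\pi_i/q_i^*$, with $f_i=0$ where $w_i\pi_i=0$. Optimality of $q^*$ against point masses gives $\sum_if_i(x_i)\le1$ for all $x$. In particular $f_i\le1$. By \eqref{eq:R},
\[
\sum_i\ip{p_i^t}{f_i}\le|R|+N(1-|R|)\le1+C\tau_t .
\]
The first term of $E(p^t)$ equals $F^*-F(p^t)+\sum_i\ip{p_i^t}{f_i}-1$. Therefore $E(p^t)\le F^*-F(p^t)+C\tau_t$. Finally, \eqref{eq:master} gives
\[
\varepsilon\sum_{t=1}^T\bigl(F^*-F(p^t)\bigr)\le W(q^*,p^0)\le d .
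\]
Together with Step 4, this proves the theorem.\hfill$\square$

\subsection{Hardness for fixed weights}\label{app:hard}

We prove Theorem~\ref{T:hard} by a reduction from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{pure}. An instance is a circuit, possibly with cycles, in which each vertex is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the vertices, subject to two rules.
\begin{itemize}
\item[--] A NOR gate outputs $1$ if both inputs are $0$. It outputs $0$ if some input is $1$.
\item[--] A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\emph{The models.} Let $x=(k,y)$ consist of a context and a bit. Both datasets have $\pi(k)\propto m_k$ and $\pi(y=1\mid k)=1/B$, for a large integer $B$. The statistics of player $i$ are the indicators of the contexts and the vector $yz_{ik}$. So its context marginal $\mu_i$ is free, and $p_i(y=1\mid k)=\sigma(\theta_i^\top z_{ik})$ with the logistic function $\sigma$.

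We call the coordinates of $\theta_1$ and $\theta_2$ {\em units}, and write $s_v=\sigma(\theta_v)$ for a unit $v$. There are two kinds of contexts. Features that are not listed are zero.
\begin{itemize}
\item[--] Each unit $v$ has a home context with $m_k=1$, in which its feature is $1$.
\item[--] A {\em wire} $u\to v$ joins units of different players, and has a weight $\omega>0$ and an integer exponent $n$. It is a context with $m_k=\omega/(\beta B)$, in which $u$ has the feature $n$ and $v$ has the feature $B$.
\end{itemize}
Each unit will have at most two incoming wires. All $\omega$ and $n$ will come from a finite set depending only on $\beta$. Let $M$ be the number of wires.

\emph{The response of a unit.} Suppose first that $\mu_1(k)=\mu_2(k)=\pi(k)$. Up to the factor $\sum_km_k$, the derivative of the owner's utility with respect to $\theta_v$ is
\begin{equation}\label{eq:unit}
I_v-s_v-\frac{\Omega_v}{\beta}\sigma(B\theta_v)+O(M/B),
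\end{equation}
where
\[
I_v=\frac\beta2+\sum_{u\to v}\omega\,\sigma(n\theta_u),\qquad\Omega_v=\sum_{u\to v}\omega .
\]
The error term collects the real labels and the outgoing wires. It is uniform in $\theta$. Below, $o(1)$ denotes a term that tends to zero as $B/M\to\infty$.

If \eqref{eq:unit} is $o(1)$, then
\begin{equation}\label{eq:clip}
s_v=\min(I_v,\tfrac12)+o(1).
\end{equation}
Indeed, for $\theta_v\le-B^{-1/2}$ the third term of \eqref{eq:unit} is $o(1)$, and $s_v\le\frac12$. For $|\theta_v|<B^{-1/2}$ we have $s_v=\frac12+o(1)$ and $I_v\ge s_v-o(1)$. The case $\theta_v\ge B^{-1/2}$ is impossible, because $I_v\le\beta/2+\Omega_v$ makes \eqref{eq:unit} at most $-(1-\beta)/2+o(1)$.

Put $\Delta=(1-\beta)/2$. We read a unit as $0$ if $s_v\le\beta/2+\Delta/4$, as $1$ if $s_v\ge\frac12-\Delta/4$, and as $\bot$ otherwise. By \eqref{eq:clip}, $s_v\ge\beta/2-o(1)$ always holds.

\emph{Comparators.} Let $0<s'<s''<\frac12$. The ratio $\sigma(n\sigma^{-1}(s''))/\sigma(n\sigma^{-1}(s'))$ tends to infinity with $n$. We can therefore choose $n$ and a rational $\omega$ such that $\omega\sigma(n\theta_u)\le\Delta/8$ for $s_u\le s'$, and $\omega\sigma(n\theta_u)\ge\frac12$ for $s_u\ge s''$. A unit with this single incoming wire reads $0$ in the first case and $1$ in the second. We call the wire a comparator for $[s',s'']$.

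\emph{Gates.} Player 1 has a unit for each vertex, and player 2 has a unit $g$ for each gate.

For a NOR gate, wire both inputs $u,u'$ to $g$ with $n=-1$ and $\omega=\Delta/3$. Then
\[
s_g=\beta/2+(\Delta/3)(2-s_u-s_{u'})+o(1).
\]
If both inputs read $0$, then $s_u+s_{u'}\le\beta+\Delta/2$. If one reads $1$, then $s_u+s_{u'}\ge\beta+3\Delta/4-o(1)$. The two resulting ranges of $s_g$ are separated by a constant gap inside $(0,\frac12)$. A comparator from $g$ to the output, with its interval in this gap, implements the gate.

For a PURIFY gate, wire the input to $g$ with $n=1$ and $\omega=\Delta/3$. Then $s_g=\beta/2+(\Delta/3)s_u+o(1)$, and the inputs $0$ and $1$ are again separated by a gap. Connect $g$ to the two outputs by comparators with disjoint intervals in this gap. An input in $\{0,1\}$ is copied to both outputs. In every case $s_g$ misses one of the two intervals, so at least one output is in $\{0,1\}$.

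\emph{Tolerance.} Take $B$ to be a sufficiently large constant multiple of $M$. Suppose that all partial derivatives with respect to the players' own natural parameters are at most $\delta$ in absolute value. The derivatives for the context indicators give
\[
|(1-\beta)\pi(k)+\beta\mu_{3-i}(k)-\mu_i(k)|\le\delta,
\]
so $|\mu_i(k)-\pi(k)|\le\delta/(1-\beta)$. The number of contexts, their total mass and all features are polynomially bounded. Hence an inverse polynomial $\delta$ makes \eqref{eq:unit} as small as required, and the units of player 1 solve the circuit.

\emph{Existence and multiplicity.} Fix both context marginals at $\pi(k)$, which best responses preserve. Each utility then splits into strictly concave functions of single units. The target frequency in each home context is a fixed number in $(0,1)$. So the best responses are continuous and uniformly bounded, and Brouwer's theorem gives an equilibrium in every constructed game.

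Finally, take one unit per player. Join the two in both directions by comparators whose interval lies between $\beta/2+\Delta/4$ and $\frac12-\Delta/4$. This game has four contexts, hence eight points. By \eqref{eq:clip}, best responses preserve the set where both units read $0$, and also the set where both read $1$. By Brouwer's theorem, each of these disjoint sets contains an equilibrium.\hfill$\square$

\end{document}
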